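# Polylogarithmic Hardness of Wireless Capacity Maximization without a Minimum SINR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study capacity maximization in the SINR model when links can make use of SINR values below $1$. Each of $n$ links has an individual threshold, and transmission powers are to be chosen so that as many thresholds as possible are met. If all thresholds are at least $1$, there is a constant-factor approximation in every metric space [Kesselheim, ESA 2012]. That paper shows that greedy algorithms fail for smaller thresholds and asks for techniques that handle them.

We prove that, unless P = NP, no polynomial-time algorithm keeps a constant factor. Moreover, for some constant $\delta>0$ there is no $O(\log^\delta n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. Both results hold on the line, for every fixed rational path-loss exponent, and even if the algorithm may miss each threshold by a factor of $n^2$. The thresholds in the hard instances tend to zero as $n$ grows. The lower bounds extend to flexible data rates with smooth concave utilities and to latency minimization.

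For unlimited powers in any metric space, we also give a randomized algorithm whose approximation factor is polylogarithmic in $\min\{n,1/\beta_{\min}\}$, where $\beta_{\min}$ is the smallest threshold. So the best possible factor for this problem is $(\log n)^{\Theta(1)}$, provided NP has no randomized quasi-polynomial algorithms.

## 1 Introduction

A wireless receiver can decode a signal that is weaker than the surrounding interference. Spreading and error-correcting codes make this possible at the price of a lower data rate. A model with flexible data rates should therefore allow a positive utility when the signal-to-interference-plus-noise ratio (SINR) is below $1$.

Approximation algorithms for the SINR model usually exclude this range, for a geometric reason. If every link needs an SINR of at least $1$, then few links of similar length can be active in the same place, and greedy selection exploits this sparsity. With small thresholds, many links can share a region, and it matters how their senders and receivers are interleaved.

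Kesselheim [14] introduced capacity maximization with general utility functions and identified this restriction as the main limitation of his results. For thresholds of at least $1$, he obtained a constant factor for the threshold problem and a factor $O(\log n)$ for general utilities. For smaller thresholds, he proved that greedy and ALOHA-like algorithms lose a factor $\Omega(1/\beta_{\min})$. The instances behind this bound are easy to solve optimally. It thus remained open whether small thresholds make the problem harder or only call for different algorithms.

In this paper, we show that they make the problem harder, and that the loss is polylogarithmic.

### 1.1 Our Contribution

Our main result is Theorem 7. Capacity maximization with individual thresholds and power control has no constant-factor approximation unless P = NP. It has no $O(\log^\delta n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, where $\delta>0$ is a small absolute constant. The links are unweighted and lie on a line. The first statement uses inverse-polynomial thresholds. The second uses superpolynomially small thresholds of polynomial bit length.

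The reduction arranges the nodes in nested clusters. A tight cluster can host senders or receivers of sensitive long links, but not both. A solution therefore assigns a sign to each cluster. The threshold of a link determines which of the clusters around its endpoints it is sensitive to. We use this to let each link check $m$ edges of a Max-Cut instance, in such a way that a cluster has almost no information on the role in which it is checked. A martingale argument then turns a constant gap for Max-Cut into a gap of $2^{\Omega(m)}$, with only $2^{O(m)}$ levels of clusters.

The construction has further consequences on the line.

- Both lower bounds hold for an arbitrary given power assignment, for smooth, increasing, strictly concave utilities, and for latency minimization (Theorems 8, 10 and 11).
- Weighted capacity maximization has no constant-factor approximation unless P = NP, both for one global threshold with power control and for individual thresholds with uniform powers (Theorem 9). The thresholds are again small and part of the input. In this range, the answer to the question in [14] about weighted links is therefore negative.

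Finally, we show that a polylogarithmic lower bound has the right form. For unlimited powers, every metric space admits a randomized approximation with a factor polylogarithmic in $\min\{n,1/\beta_{\min}\}$ (Theorem 12). This is exponentially better than the $\Omega(1/\beta_{\min})$ bound for greedy algorithms.

### 1.2 Related Work

For a common constant threshold, constant-factor approximations are due to Kesselheim [13] for power control in fading metrics and to Halldórsson and Mitra [9] for monotone, sublinear powers. Both were extended to individual thresholds of at least $1$ in general metrics in [14]. In doubling metrics, Halldórsson and Tonoyan [10] approximate weighted and flexible-rate problems within factors doubly logarithmic in the diversity of lengths and rates. They also assume that the utility is zero below SINR $1$. Power control with concave utilities was studied by Huang, Berry and Honig [12].

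NP-hardness in the geometric model was shown by Goussevskaia, Oswald and Wattenhofer [8] and, with power control, by Andrews and Dinitz [1]. Strong inapproximability is known for arbitrary gain matrices [7]. Bodlaender and Halldórsson [2] express such a bound in terms of a parameter that plays the role of the path-loss exponent, so their bound is constant when this exponent is fixed. We know of no published superconstant inapproximability result for capacity maximization in a metric space with a fixed exponent.

Our signs on clusters can be read as an orientation of a tree. Medvedovsky et al. [15] studied how to orient a tree so that many given paths become directed. They reduced Max-DiCut to this problem and showed that an $\Omega(1/\log n)$ fraction of the paths can always be served; see [5] for an improved algorithm. Our Lemma 13 is a metric relative of the latter fact. In our hard instances, a link constrains only selected edges of its path, and the amplification depends on this.

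Recursive constructions on trees were used for polylogarithmic hardness by Halperin and Krauthgamer [11]. The observation that a bounded quantity cannot react strongly to the branching at every level of a tree is familiar from Bourgain's work on tree embeddings [3]. Strengthening an induction by two test functions is standard in the study of hypercontractivity. Our algorithm combines the greedy selection and power assignment of [13, 14] with the random partitions of Calinescu, Karloff and Rabani [4].

## 2 Formal Problem Statements

We follow the model of [14]. A link $\ell=(s,r)$ consists of a sender and a receiver at positive distance in a metric space. The path-loss exponent $\alpha>0$ and the noise $N>0$ are fixed rational numbers. If the links in $\mathcal L$ transmit with powers $p$, then $\ell\in\mathcal L$ has SINR

$$\gamma_\ell=\frac{p(\ell)/d(s,r)^\alpha}{N+\sum_{\ell'=(s',r')\in\mathcal L\setminus\{\ell\}}p(\ell')/d(s',r)^\alpha}.$$

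In *capacity maximization with thresholds*, the input is a set $\mathcal R$ of $n$ links with thresholds $\beta(\ell)$. A set $\mathcal L$ is *admissible* if some powers give $\gamma_\ell\ge\beta(\ell)$ for all $\ell\in\mathcal L$. We look for a largest admissible set, or for a heaviest one in the weighted version. Powers may be unlimited, limited by some $p_{\max}$, or fixed in the input.

With *flexible data rates*, each link has a utility function $u_\ell$, and the objective is $\sum_{\ell\in\mathcal L}u_\ell(\gamma_\ell)$. Thresholds and weights correspond to utilities with a single step. In *latency minimization*, each link also has a demand. We look for a shortest sequence of time slots in which every link collects at least this much utility.

Approximation algorithms run in time polynomial in the bit length of the input. Our lower bounds also apply to randomized algorithms, with BPP and BPTIME in place of P and DTIME. Logarithms are binary, and hidden constants may depend on $\alpha$.

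## 3 Hardness of Capacity Maximization with Thresholds and Variable Powers

We reduce from a form of Max-Cut. Let $H=(U,E)$ be a multigraph without loops or isolated vertices. An *arc* is an edge together with one of its two orientations. An assignment $z\colon U\to\{+,-\}$ *wins* the arc $(y,y')$ if $z(y)=+$ and $z(y')=-$. Let $\operatorname{val}(H)$ be the largest fraction of arcs won by an assignment. We call $H$ *good* if there are six assignments such that every arc is won by exactly two of them.

**Lemma 1.** *There is a constant $\sigma<1/3$ such that it is NP-hard to distinguish good multigraphs from those with $\operatorname{val}(H)\le\sigma$.*

The lemma follows from the gap version of 3-coloring by a gadget given in Appendix A. We fix a constant $q>2$ with $\sigma^{1-2/q}<1/3$, and then an integer $K\ge2$ such that

$$\theta:=\sigma^{1-2/q}+2K^{-1/q}<\tfrac13 .$$

**The test.** Let $\nu$ be the distribution of the tail of a uniformly random arc. It is also the distribution of the head. A *random word* has independent letters with distribution $\nu$.

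Set $D_0=0$ and $D_j=KD_{j-1}+1$. A word of *order* $j$ is an element of $U^{D_j}$. For $j\geq1$, it consists of $K$ *blocks* of order $j-1$ followed by one last letter.

The test $T_j$ generates two words $x,x'$ of order $j$ and marks some positions. The test $T_0$ generates two empty words. For $j\ge1$, the test $T_j$ picks $t\in\{1,\dots,K\}$ uniformly and makes the following independent choices.

1. Each block before block $t$ is a random word, the same in $x$ and in $x'$.
2. Block $t$ of $x$ and $x'$, including its marks, is generated by $T_{j-1}$.
3. Each block after block $t$ is a random word, drawn independently for $x$ and for $x'$.
4. The last letters of $x$ and $x'$ are the tail and the head of a uniformly random arc. The last position is marked.

A *strategy* is a map $f$ from nonempty words over $U$ to $\{+,-\}$. It *passes* an outcome of the test if

$$f(x_{\le h})=+\quad\text{and}\quad f(x'_{\le h})=-\qquad\text{for every marked position }h,$$

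where $x_{\le h}$ is the prefix of length $h$.

**Ranks.** We give the positions of a word of order $j$ the distinct ranks $0,\dots,D_j-1$. The last position gets the largest rank. A position in block $t$ gets $(K-t)D_{j-1}$ plus its rank within the block. So earlier blocks have larger ranks.

**Observation 2.** *Consider an outcome of $T_j$ with $j\ge1$, and let $g$ be its first marked position. Then $g$ is the first position at which $x$ and $x'$ differ. All positions before $g$ have larger rank than $g$. A position after $g$ is marked if and only if it has larger rank than $g$.*

*Proof.* For $j=1$ there is a single position, and its two letters differ because $H$ has no loops. For $j\ge2$, we apply induction within block $t$. Earlier blocks agree in $x$ and $x'$ and have larger ranks. Later blocks are unmarked and have smaller ranks. The last position is marked and has the largest rank. ∎

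The marked positions can thus be recovered from a single cutoff on the rank. The threshold of a link will encode this cutoff.

**The links.** Fix $m\ge1$ and write $D=D_m$. The test $T_m$ can be run using $m$ uniform numbers from $\{1,\dots,K\}$ and two uniform arcs per position. Hence we may view it as having

$$n=K^m(2|E|)^{2D}$$

equally likely outcomes. We create one link for each outcome.

Let $M$ be the smallest power of two for which $M^{\alpha/4}$ is a power of two and

$$M^{\alpha/8}\ge n(4n)^\alpha. \tag{1}$$

Then $(4n)^8\le M\le n^{O(1)}$. For $1\le h\le D$ define

$$W_h=M^{17^{\operatorname{rank}(h)}},\qquad \rho_h=\prod_{k=h}^{D}W_k,$$

and let $\rho_{D+1}=1$. Summing a geometric series in the exponent gives

$$\prod_{k:\ \operatorname{rank}(k)<\operatorname{rank}(h)}W_k\le W_h^{1/16}. \tag{2}$$

We identify $U$ with a subset of $\{1,\dots,2n\}$. To each of the $2n$ words in the $n$ outcomes we append a letter from $\{1,\dots,2n\}$, using each letter once. The link $\ell$ of an outcome with words $x,x'$ and first marked position $g$ has sender, receiver and threshold

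$$s=\sum_{h=1}^{D+1}x_h\rho_h,\qquad r=\sum_{h=1}^{D+1}x'_h\rho_h,\qquad \beta(\ell)=W_g^{-\alpha/4}.$$

We denote this instance on the line by $\mathcal R(H,m)$.

We have $2n\sum_{k>h}\rho_k\le 4n\rho_h/M\le\rho_h/2$. So if the words of two nodes $v,v'$ first differ at position $h$, then

$$\rho_h/2\le d(v,v')\le 2n\rho_h. \tag{3}$$

For a strategy $f$, let $\mathcal L_f$ be the set of links whose outcomes $f$ passes.

### 3.1 Feasibility

We show that, with unlimited powers, the admissible sets are exactly the subsets of the sets $\mathcal L_f$. For a link $\ell$ with set $G$ of marked positions, $g=\min G$, and a set $J\subseteq\{1,\dots,g-1\}$, let

$$p(\ell,J)=N\prod_{h\in J\cup G}W_h^\alpha .$$

**Lemma 3.** *For every strategy $f$, the set $\mathcal L_f$ is admissible, with powers of the form $p(\ell,J)$.*

*Proof.* For a link in $\mathcal L_f$ with sender word $x$, we choose $J=\{h<g: f(x_{\le h})=+\}$. For any word $x$ and $h\le D+1$, define

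$$I_h(x)=N\prod_{k<h:\ f(x_{\le k})=+}W_k^\alpha .$$

Since $f$ passes the outcome of the link, $f(x_{\le k})=+$ for all $k\in J\cup G$. The power of the link is therefore at most $I_h(x)\rho_h^\alpha$, for every $h\le D+1$.

Now fix $\ell\in\mathcal L_f$ with words $x,x'$ and first marked position $g$. Consider another sender of $\mathcal L_f$, and suppose its word $\tilde x$ first differs from $x'$ at position $h$. By (3), it causes interference at most

$$2^\alpha I_h(\tilde x)=2^\alpha I_h(x')\le 2^\alpha I_{D+1}(x').$$

The noise obeys the same bound.

Every position $k\ge g$ with $f(x'_{\le k})=+$ is unmarked, so it has smaller rank than $g$ by Observation 2. By (2), interference plus noise is at most

$$n2^\alpha I_g(x')\,W_g^{\alpha/16}.$$

For the same reason, the power of $\ell$ satisfies

$$I_g(x)\prod_{h\in G}W_h^\alpha\ge I_g(x)\,\rho_g^\alpha\, W_g^{-\alpha/16}.$$

The length of $\ell$ is at most $2n\rho_g$, and $I_g(x)=I_g(x')$. Using (1), we obtain

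$$\gamma_\ell\ge\frac{W_g^{-\alpha/8}}{n(4n)^\alpha}\ge W_g^{-\alpha/4}=\beta(\ell).\qquad∎$$

**Lemma 4.** *Let any links of $\mathcal R(H,m)$ transmit with any powers. Then the set $S$ of links with $\gamma_\ell\ge\beta(\ell)/n^2$ is contained in $\mathcal L_f$ for some strategy $f$.*

*Proof.* Each link in $S$ requests the sign $+$ for some prefixes of its sender word and the sign $-$ for some prefixes of its receiver word. It suffices to show that no two requests contradict each other.

Suppose that position $h$ is marked for both $\ell_1=(s_1,r_1)$ and $\ell_2=(s_2,r_2)$ in $S$, and that the words of $s_1$ and $r_2$ share their first $h$ letters. Let $g_1,g_2\le h$ be the first marked positions of the two links. The words of $s_1$ and $r_1$ differ at $g_1$, so $\ell_1\ne\ell_2$. All four words agree before position $\min\{g_1,g_2\}$. By (3),

$$d(s_1,r_2)\le2n\rho_{h+1}\le\frac{2n\min\{\rho_{g_1},\rho_{g_2}\}}{W_h},\qquad d(s_2,r_1)\le2n\max\{\rho_{g_1},\rho_{g_2}\}.$$

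We bound the SINR of each link by counting only the interference from the other one. In the product of the two bounds the powers cancel, so

$$\gamma_{\ell_1}\gamma_{\ell_2}\le\left(\frac{d(s_1,r_2)\,d(s_2,r_1)}{d(s_1,r_1)\,d(s_2,r_2)}\right)^{\alpha}\le\frac{(4n)^{2\alpha}}{W_h^\alpha}.$$

On the other hand, Observation 2 gives $W_{g_1},W_{g_2}\le W_h$, and hence $\gamma_{\ell_1}\gamma_{\ell_2}\ge W_h^{-\alpha/2}/n^4$. Together these give $W_h^{\alpha/2}\le n^4(4n)^{2\alpha}$. This is impossible, because (1) implies $W_h^{\alpha/2}\ge n^4(4n)^{4\alpha}$. ∎

### 3.2 Inapproximability Factor

A strategy sees the whole prefix, so it need not use one fixed cut of $H$. The key lemma says that this freedom is of little use.

**Lemma 5.** *If $\operatorname{val}(H)\le\sigma$, then every strategy passes $T_m$ with probability at most $\theta^m$.*

It is essential that $K$ does not depend on $m$, since this makes the gap polynomial in the word length $D$. We first derive the main theorem and prove the lemma in Section 3.3.

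**Theorem 6.** *The instance $\mathcal R(H,m)$ has the following properties.*

1. *If $H$ is good, there are $6^m$ strategies $f$ such that every link lies in exactly $2^m$ of the admissible sets $\mathcal L_f$. In particular, one of these sets has at least $n/3^m$ links.*
2. *If $\operatorname{val}(H)\le\sigma$, then for any transmitting set and any powers, at most $\theta^mn$ links have $\gamma_\ell\ge\beta(\ell)/n^2$.*

*Proof.* The second part follows from Lemmas 4 and 5.

For the first part, we say that the last position of a word of order $j$ has *level* $j$, and that positions inside blocks keep their levels. Every outcome has exactly one marked position of each level $1,\dots,m$, and the two letters at such a position form an arc.

For each level $j$, choose one of the six assignments and call it $z_j$. Let $f(x_{\le h})=z_j(x_h)$, where $j$ is the level of $h$. There are $6^m$ such choices. A given outcome is passed for exactly two choices per level. ∎

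**Theorem 7.** *There is an absolute constant $\delta>0$ such that the following holds for every fixed rational $\alpha>0$. Capacity maximization with thresholds on the line, with unlimited or limited powers,*

1. *has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$, and*
2. *has no $O(\log^\delta n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

*Both statements remain true if the algorithm only has to reach SINR $\beta(\ell)/n^2$ on the links it selects, while the optimum has to reach $\beta(\ell)$.*

*Proof.* We may assume that $|E|$ is large, so that $17^D\le n$. All numbers in $\mathcal R(H,m)$ have $O(17^D\log n)$ bits, and the instance can be built in time polynomial in $n$.

If powers are limited, we divide all distances by a sufficiently large power of two $\Lambda$. Dividing the powers of Lemma 3 by $\Lambda^\alpha$ preserves every SINR and brings them below $p_{\max}$.

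By Theorem 6, any approximation factor smaller than

$$(3\theta)^{-m}=K^{cm},\qquad\text{where } c=\log_K\frac1{3\theta}>0,$$

distinguishes the two cases of Lemma 1. This also holds with the relaxed thresholds.

For constant $m$ we have $n=|E|^{O(1)}$, and $K^{cm}$ is as large as we like. This proves the first statement. In this case all thresholds are at least $n^{-O(1)}$.

For the second statement, let $m$ be the smallest integer with $K^m\ge\log|E|$. Since $D\le K^m$, we get

$$\log n=O(K^{2m})=O(\log^2|E|).$$

The reduction thus takes time $|E|^{O(\log|E|)}$, and the gap is $K^{cm}=\Omega(\log^{c/2}n)$. We set $\delta=c/3$. ∎

### 3.3 Proof of Lemma 5

The idea is that the last sign cannot depend much on most of the $K$ blocks. The two words then use nearly the same random assignment for their last letters, and they win the last arc with probability not much larger than $\sigma$. The difficulty is that passing the inner test is a rare event, and a strategy may react strongly to rare events. We therefore prove a stronger statement, which also limits how concentrated the passing outcomes can be.

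For a random variable $Z$, write $\|Z\|=(\mathbf E|Z|^q)^{1/q}$. For a function on words, the norm refers to a random word. We claim that for every strategy $f$ and all nonnegative functions $\psi,\chi$ on words of order $j$,

$$\mathbf E_{T_j}\big[\mathbf 1[f\text{ passes}]\,\psi(x)\,\chi(x')\big]\le\theta^j\,\|\psi\|\,\|\chi\|. \tag{4}$$

The lemma is the case $\psi=\chi=1$. For $j=0$, the two sides of (4) are equal. Now let $j\ge1$, and assume without loss of generality that $\|\psi\|=\|\chi\|=1$.

Let $X=(X_1,\dots,X_K)$ consist of independent random blocks, and let $(Y,Y')$ be an independent uniform arc. Define

$$a=\psi(X,Y)\,\mathbf 1[f(X,Y)=+],\qquad b=\chi(X,Y')\,\mathbf 1[f(X,Y')=-].$$

Let $\mathbf E_t$ denote the expectation conditioned on $X_1,\dots,X_t,Y,Y'$. We set

$$a_t=\mathbf E_t[a]\quad(0\le t\le K),\qquad \bar a_t=\big(\mathbf E_{t-1}[a_t^q]\big)^{1/q}\quad(1\le t\le K),$$

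and define $b_t$ and $\bar b_t$ in the same way. By Jensen's inequality, $\bar a_t\ge a_{t-1}$ and $\|\bar a_t\|=\|a_t\|\le1$. The same holds for $b$.

**Step 1: Applying the induction hypothesis.** In the test $T_j$, condition on $t$, on the common blocks $X_1,\dots,X_{t-1}$, and on the last arc. Within block $t$, both words are evaluated by the same strategy $w\mapsto f(X_1,\dots,X_{t-1},w)$.

The later blocks are independent in $x$ and $x'$. Averaging over them replaces the product of $\psi(x)\mathbf 1[f(x)=+]$ and $\chi(x')\mathbf 1[f(x')=-]$ by the product of $a_t$, evaluated at block $t$ of $x$, and $b_t$, evaluated at block $t$ of $x'$. As functions of block $t$, these have norms $\bar a_t$ and $\bar b_t$. By induction, the left side of (4) is at most

$$\theta^{j-1}\cdot\frac1K\sum_{t=1}^K\mathbf E[\bar a_t\bar b_t]. \tag{5}$$

We expand

$$\bar a_t\bar b_t=a_{t-1}b_{t-1}+(\bar a_t-a_{t-1})\,\bar b_t+a_{t-1}\,(\bar b_t-b_{t-1}).$$

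Since $q\ge2$, the Cauchy–Schwarz inequality gives

$$\mathbf E[\bar a_t\bar b_t]\le\mathbf E[a_{t-1}b_{t-1}]+\|\bar a_t-a_{t-1}\|+\|\bar b_t-b_{t-1}\|. \tag{6}$$

**Step 2: The error terms.** For $u\ge v\ge0$ we have $(u-v)^q\le u^q-v^q$. Therefore

$$\sum_{t=1}^K\|\bar a_t-a_{t-1}\|^q\le\sum_{t=1}^K\big(\|a_t\|^q-\|a_{t-1}\|^q\big)\le\|a_K\|^q\le1 .$$

By the power-mean inequality, the average of $\|\bar a_t-a_{t-1}\|$ over $t$ is at most $K^{-1/q}$. The same holds for $b$.

**Step 3: The main term.** Fix $t$. For $y\in U$, let

$$\pi(y)=\Pr[f(X,y)=+\mid X_1,\dots,X_{t-1}],$$

and let $Z=\pi(Y)(1-\pi(Y'))$. Given $X_1,\dots,X_{t-1}$, assign the sign $+$ to each vertex $y$ independently with probability $\pi(y)$. Since $H$ has no loops, this assignment wins the arc $(y,y')$ with probability $\pi(y)(1-\pi(y'))$. It follows that $\mathbf E[Z]\le\operatorname{val}(H)\le\sigma$.

Define

$$\Psi=\big(\mathbf E_{t-1}[\psi(X,Y)^q]\big)^{1/q},\qquad \Phi=\big(\mathbf E_{t-1}[\chi(X,Y')^q]\big)^{1/q}.$$

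Both have norm $1$. The conditional Hölder inequality and $0\le Z\le1$ give

$$a_{t-1}b_{t-1}\le\Psi\,\Phi\,Z^{1-1/q}\le\Psi\,\Phi\,Z^{1-2/q}.$$

Hölder's inequality with exponents $q$, $q$ and $q/(q-2)$ now yields

$$\mathbf E[a_{t-1}b_{t-1}]\le\|\Psi\|\,\|\Phi\|\,(\mathbf E[Z])^{1-2/q}\le\sigma^{1-2/q}.$$

By (6) and Steps 2 and 3, the average in (5) is at most $\sigma^{1-2/q}+2K^{-1/q}=\theta$. This proves (4). ∎

## 4 Hardness with Fixed Powers or Weights

The instances in this section contain *parallel* links, that is, links with the same sender position and the same receiver position. The lower bounds in [14] use such links as well.

Let $\ell$ be a link with first marked position $g$, and let $J\neq J'$ be subsets of $\{1,\dots,g-1\}$. The position $h$ of largest rank in their symmetric difference has larger rank than $g$, by Observation 2. By (2),

$$p(\ell,J)\text{ and }p(\ell,J')\text{ differ by a factor of at least }W_h^{15\alpha/16}\ge W_g^\alpha. \tag{7}$$

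**Theorem 8.** *Statements 1 and 2 of Theorem 7 also hold if an arbitrary power assignment is fixed in the input.*

*Proof.* Replace each link $\ell$ by parallel copies, one for each $J$, with power $p(\ell,J)$ and threshold $\beta(\ell)$. This gives at most $2^Dn\le n^2$ links. If $H$ is good, Lemma 3 and Theorem 6 provide a solution of size at least $n/3^m$.

If two copies of $\ell$ transmit, then by (7) the weaker one has SINR at most $W_g^{-\alpha}<\beta(\ell)$. So every solution corresponds to an admissible subset of $\mathcal R(H,m)$ of the same size, and the gap is unchanged. ∎

**Theorem 9.** *Unless $\mathrm P=\mathrm{NP}$, weighted capacity maximization on the line has no constant-factor approximation in either of the following cases, where thresholds may be arbitrarily small.*

1. *Powers are variable, and all links have the same threshold, which is part of the input.*
2. *All links have the same fixed power, and thresholds are individual.*

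*Proof.* We use two facts that follow directly from the definition of the SINR.

- *Splitting.* If a link has SINR at least $\beta$, where $\beta\le1$, and we divide its power equally among $k$ parallel copies, then each copy has SINR at least $\beta/(2k)$.
- *Merging.* If we replace parallel links by one link with their total power, its SINR is at least the sum of their SINRs.

Neither operation affects other links.

A *bundle* of size $k$ for $\ell$ consists of $k$ parallel copies of $\ell$, each with weight $1/k$ and threshold $\beta(\ell)/(2k)$. In the first case, we create for each $\ell$ a bundle of size $\beta(\ell)/\beta_{\min}$, where $\beta_{\min}$ is the smallest threshold in $\mathcal R(H,m)$. All thresholds then equal $\beta_{\min}/2$. In the second case, we create for each pair $(\ell,J)$ a bundle of size $p(\ell,J)/N$ and fix all powers to $N$. The bundle sizes are integers, and they are polynomial in $n$ for constant $m$.

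If $H$ is good, splitting gives a solution of weight at least $n/3^m$.

Now let $\operatorname{val}(H)\le\sigma$, and consider any solution. Call a bundle *heavy* if at least a $1/n$ fraction of it is selected. Merging the selected links of a heavy bundle gives SINR at least $\beta(\ell)/(2n)\ge\beta(\ell)/n^2$.

In the second case, no link $\ell$ has two heavy bundles. Otherwise, by (7) and (1), the weaker merged link would have SINR at most $nW_g^{-\alpha}<\beta(\ell)/(2n)$. So in both cases Theorem 6 bounds the number of heavy bundles by $\theta^mn$.

There are at most $2^Dn$ bundles, so those that are not heavy contribute weight at most $2^D$. Since $\theta\ge1/K$, we have $2^D\le\theta^mn$. The gap is thus at least $(3\theta)^{-m}/2$. ∎

## 5 Concave Utilities and Latency Minimization

The hardness is not caused by the discontinuity of step utilities.

**Theorem 10.** *Statements 1 and 2 of Theorem 7 hold for capacity maximization with flexible data rates and variable powers on the line, even if all utilities have the form $u_\ell(\gamma)=\gamma/(\gamma+\beta(\ell))$.*

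*Proof.* If $H$ is good, at least $n/3^m$ links can simultaneously have utility at least $1/2$. If $\operatorname{val}(H)\le\sigma$, then all but $\theta^mn$ links have utility at most $1/n^2$. The total is then at most $\theta^mn+1/n\le2\theta^mn$. The gap shrinks by a factor of at most $4$. ∎

**Theorem 11.** *Statements 1 and 2 of Theorem 7 hold for latency minimization with step utilities and variable powers on the line. This remains true if time slots may have fractional lengths.*

*Proof.* Give each link utility $1$ from its threshold on, and demand $2^m$. If $H$ is good, the $6^m$ sets in Theorem 6 form a schedule. If $\operatorname{val}(H)\le\sigma$, at most $\theta^mn$ links are served at any time, so every schedule has length at least $(2/\theta)^m$. The ratio of the two lengths is $(3\theta)^{-m}$. ∎

## 6 Capacity Maximization with Arbitrary Thresholds and Unlimited Powers

**Theorem 12.** *Let $B^*=\max\{2,\min\{n,1/\beta_{\min}\}\}$. In every metric space, capacity maximization with thresholds and unlimited powers has a randomized algorithm that achieves an $O(\log^{2\alpha+2}B^*)$-approximation in expectation.*

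The reduction from utilities to thresholds in [14, Section 6] uses the threshold algorithm as a black box and loses a factor $O(\log n)$. It applies to nondecreasing utilities that attain a finite maximum, provided we can query this maximum and the least SINR that yields a given utility. For such utilities and unlimited powers, Theorem 12 gives an $O(\log^{2\alpha+3}n)$-approximation with no minimum SINR.

To prove the theorem, we split the links into $O(\log B^*)$ classes and return the best solution found for a single class. Links with thresholds of at least $1$ are handled by the constant-factor algorithm of [14]. For $B=2,4,\dots,2^{\lceil\log B^*\rceil}$, there is one class for the thresholds in $[1/B,2/B)$. Any smaller thresholds join the last class, which then has $B\ge n$.

Fix such a class. We write $i=(s_i,r_i)$ for its links and $l_i$ for their lengths. We write $j\prec i$ if $j$ is shorter than $i$, with ties broken in a fixed way. Let $d(i,j)$ be the smallest distance between an endpoint of $i$ and an endpoint of $j$. Define

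$$\omega(j,i)=\left(\frac{l_j}{\max\{l_j,d(i,j)\}}\right)^{\alpha}\quad\text{for }j\prec i,$$

and $\omega(j,i)=0$ otherwise.

A set $L$ is *sparse* if $\sum_{j\in L}\omega(j,i)\le B$ for all $i\in L$. It is *$\varepsilon$-separated* if $d(s_i,r_j)\ge\varepsilon\min\{l_i,l_j\}$ for all $i,j\in L$. The step that goes beyond greedy selection is the following.

**Lemma 13.** *Given a sparse set $L$, one can find in randomized polynomial time an $\varepsilon$-separated subset of expected size $\Omega(|L|/\log B)$, where $\varepsilon=\Theta(1/\log B)$ and $\varepsilon\le1/32$.*

**Algorithm 1 (one class).**

1. Go through the links by increasing length. Add $i$ to the initially empty set $L$ if $\sum_{j\in L}\omega(j,i)\le B$.
2. Apply Lemma 13 to $L$.
3. Sample each remaining link with probability $\lambda=\varepsilon^{2\alpha}/(64\cdot3^\alpha)$. Let $S$ be the set of sampled links $i$ with $\sum_{j\text{ sampled}}\omega(j,i)\le2\lambda B$.
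4. Let $\beta=2/B$. Go through $S$ by decreasing length and set
$$p_i=2\beta\, l_i^\alpha A_i,\qquad\text{where } A_i=N+\sum_{k\in S,\ k\succ i}\frac{p_k}{d(s_k,r_i)^\alpha}.$$

### 6.1 Feasibility

We adapt the argument of [13, 14]. All indices in this subsection range over $S$.

Let $j\prec i$ and $j\prec k$, where $k=i$ is allowed. Put $u=\max\{l_j,d(s_k,r_j)\}$ and $v=\max\{l_j,d(s_j,r_i)\}$. Separation gives $d(s_k,r_j)\ge\varepsilon u$ and $d(s_j,r_i)\ge\varepsilon v$. The triangle inequality gives $d(s_k,r_i)\le3\max\{u,v\}$. Hence

$$\frac{\beta\, l_j^\alpha}{d(s_k,r_j)^\alpha\, d(s_j,r_i)^\alpha}\le\frac{3^\alpha\beta}{\varepsilon^{2\alpha}}\cdot\frac{(l_j/\min\{u,v\})^\alpha}{d(s_k,r_i)^\alpha}\le\frac{3^\alpha\beta}{\varepsilon^{2\alpha}}\cdot\frac{\omega(j,k)+\omega(j,i)}{d(s_k,r_i)^\alpha}.$$

By step 3 and the choice of $\lambda$, the sum of the left side over all $j\prec i,k$ is at most $1/(8\,d(s_k,r_i)^\alpha)$. Similarly,

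$$\sum_{j\prec i}\frac{\beta\, l_j^\alpha}{d(s_j,r_i)^\alpha}\le\frac{\beta}{\varepsilon^{\alpha}}\cdot2\lambda B\le\frac18 .$$

Let $I_i$ be the interference at $r_i$ from shorter links. We insert the definition of their powers and apply the two bounds:

$$I_i\le\frac14\Big(N+\sum_{k}\frac{p_k}{d(s_k,r_i)^\alpha}\Big)=\frac14\,(A_i+2\beta A_i+I_i).$$

Since $\beta\le1$, it follows that $I_i\le A_i$. The SINR of link $i$ is therefore $2\beta A_i/(A_i+I_i)\ge\beta$, which exceeds its threshold.

### 6.2 Approximation Factor

Let $O$ be an optimal solution for the class. By Markov's inequality, each link survives step 3 with probability at least $\lambda/2$. So $\mathbf E|S|=\Omega(|L|/\log^{2\alpha+1}B)$, and Theorem 12 follows once we show $|L|=\Omega(|O|)$. If $B\ge n$, step 1 takes every link. We may thus assume that all thresholds in the class are at least $1/B$.

We use [14, Lemma 3] with all thresholds equal to $1$. It implies that every set admissible for threshold $1$ has a subset $O'$, containing a constant fraction of its links, such that

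$$\sum_{i\in O',\ i\succ j}\min\Big\{1,\ \frac{l_j^\alpha}{d(s_j,r_i)^\alpha}+\frac{l_j^\alpha}{d(s_i,r_j)^\alpha}\Big\}=O(1)\qquad\text{for all }j\in\mathcal R.$$

Since $\min\{d(s_j,r_i),d(s_i,r_j)\}\le d(i,j)+l_j$, this gives $\sum_{i\in O'}\omega(j,i)=O(1)$.

Multiply the powers of $O$ by $2B$, and color its links uniformly at random with $2B$ colors. For each link, the expected ratio of noise plus same-color interference to signal is at most $1/2$. By Markov's inequality, some coloring covers at least half of $O$ by $2B$ sets that are admissible for threshold $1$. Applying the cited lemma to each of them, we get $O''\subseteq O$ with $|O''|=\Omega(|O|)$ and $\sum_{i\in O''}\omega(j,i)=O(B)$ for all $j$.

Every link in $O''\setminus L$ was rejected in step 1. Therefore

$$B\,|O''\setminus L|\le\sum_{j\in L}\sum_{i\in O''}\omega(j,i)=O(B|L|),$$

and $|L|=\Omega(|O|)$ follows.

### 6.3 Proof of Lemma 13

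Sparsity has the following consequence.

(∗) For every constant $C$, every node $v$ and every $\rho>0$, only $O(B)$ links of $L$ have length at least $\rho$ and an endpoint within distance $C\rho$ of $v$.

Indeed, if $i$ is the longest such link, then $\omega(j,i)=\Omega(1)$ for each other such link $j$.

Consider the two disjoint balls of radius $l_i/8$ around $s_i$ and $r_i$. In each, count the endpoints of links of $L$ with multiplicity, and let $m_i\ge1$ be the smaller count.

**Step 1: Half of the links have $m_i=O(B)$.** We first show that, for any node set $X$, only $O(B|X|)$ links have a node of $X$ in both of their balls.

Order $X$ by farthest-first traversal [6]. Let $\rho(x)$ be the distance from $x$ to its predecessors, with value $\infty$ for the first node. For a link $i$ as above, the nodes with $\rho(x)>l_i/8$ form a prefix of the order, and all of $X$ lies within $l_i/8$ of this prefix. So the prefix contains a node within $l_i/4$ of $s_i$ and a different node within $l_i/4$ of $r_i$. The later of these two nodes, $x$, satisfies $l_i/8<\rho(x)\le3l_i/2$. We charge $i$ to $x$. By (∗), each $x$ is charged $O(B)$ times.

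Now put each endpoint into $X$ independently with probability $1/z$. A link with $m_i\ge z$ has a node of $X$ in both balls with probability at least $(1-1/e)^2$. Hence there are $O(B|L|/z)$ such links, and a suitable $z=O(B)$ proves the claim.

**Step 2: Separating the scales.** Call $\lfloor\log l_i\rfloor$ the *scale* of link $i$. We group the links with $m_i<z$ by $\lfloor\log m_i\rfloor$, by their scale modulo $7$, and by whether $m_i$ is attained at the receiver. The largest group $L'$ has $\Omega(|L|/\log B)$ links. Reversing all links preserves sparsity and separation, so we may assume that $m_i$ is attained at the receiver for all $i\in L'$.

If $i,j\in L'$ and $j$ has the smaller scale, then $l_j\le l_i/64$, and

$$d(r_i,r_j)>l_i/16. \tag{8}$$

Otherwise both balls of $j$ would lie in the ball around $r_i$. This would give $m_i\ge2m_j$, which is impossible within a group.

**Step 3: A random cut on each scale.** For each scale $h$ that occurs in $L'$, let $\rho=2^h$. Choose $R\in[\rho/8,\rho/4]$ uniformly, and order the receivers of the links of this scale in $L'$ randomly. Every node within distance $R$ of one of these receivers joins the cluster of the first such receiver.

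A link $j$ of scale $h$ is *padded* if all nodes within $2\varepsilon\rho$ of $r_j$ lie in the same cluster as $r_j$. To bound the probability of this event we argue as in [4]. Consider the first receiver in the order that lies within $R+2\varepsilon\rho$ of $r_j$. If it lies within $R-2\varepsilon\rho$, then $j$ is padded.

For the $k$-th nearest receiver to cause a failure, $R$ must fall into an interval of length $4\varepsilon\rho$, and this receiver must precede the $k-1$ nearer ones. This has probability at most $32\varepsilon/k$. By (∗), only $O(B)$ receivers are close enough to matter. So for a sufficiently small $\varepsilon=\Theta(1/\log B)$, each link is padded with probability at least $1/2$.

We now open each cluster of each scale independently with probability $1/2$. A link is *ready* if it is padded and the cluster of its receiver on its own scale is open. We output each ready link $i$ for which there is no ready link $j$ with $d(s_i,r_j)\le\varepsilon l_j$. The output is $\varepsilon$-separated by construction.

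Fix the clusters and a padded link $i$. By (8) and $\varepsilon\le1/32$, all links $j\in L'$ with $d(s_i,r_j)\le\varepsilon l_j$ have the same scale. The padded ones among them have their receivers in a single cluster, namely the cluster of that scale containing $s_i$. This is not the cluster that makes $i$ ready, because the latter contains $r_i$ and has diameter at most $l_i/2$. So $i$ is output with probability at least $1/4$, and the expected size of the output is at least $|L'|/8$. ∎

## 7 Conclusion

The minimum SINR assumed in earlier work marks a change in the complexity of capacity maximization. With it, the threshold problem has a constant-factor approximation in every metric space. Without it, and with unlimited powers, the best factor lies between $\log^\delta n$ and $O(\log^{2\alpha+2}n)$, unless NP has randomized quasi-polynomial algorithms. The lower bound already holds on the line.

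We have not optimized either exponent, and they are far apart. It would be interesting to determine the right one.

Our hard instances need very small thresholds and a large spread of distances. They do not give superconstant hardness for constant $\beta_{\min}$, and they say nothing about the weighted problem with thresholds of at least $1$. For a global threshold and for uniform powers, Theorem 9 only excludes constant factors. We do not know whether a power of $\log n$ is necessary in these two cases.

## A Proof of Lemma 1

Petrank [16] showed that, for some constant $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic.

Take such a graph, without isolated vertices. The multigraph $H$ has a vertex $o$ and a vertex $(v,a)$ for each original vertex $v$ and each $a\in\mathbb Z_3$. For every original edge $uv$, we add a gadget of $21$ edges:

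- a complete graph on $\{o,(u,0),(u,1),(u,2)\}$,
- a complete graph on $\{o,(v,0),(v,1),(v,2)\}$,
- a triangle on $\{o,(u,a),(v,a)\}$ for each $a\in\mathbb Z_3$.

Suppose that $\varphi$ is a proper 3-coloring. For $k\in\mathbb Z_3$, consider the cut that has $o$ and all vertices $(v,\varphi(v)+k)$ on one side and all other vertices on the other side. An edge at $o$ is uncut for exactly one $k$. The endpoints of any other edge join $o$ for two different values of $k$, so the edge is cut for exactly these two values. Giving each of the three cuts both sign patterns, we obtain six assignments that win every arc exactly twice. Hence $H$ is good.

Conversely, any cut contains at most $4+4+3\cdot2=14$ edges of a gadget. Equality requires that exactly one vertex $(u,a)$ and exactly one vertex $(v,b)$ lie on the side of $o$, and that $a\ne b$. Color $v$ with $a$ if $(v,a)$ is its only copy on the side of $o$, and arbitrarily otherwise. Then the gadget of every monochromatic edge has at most $13$ cut edges.

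An assignment wins exactly one arc per cut edge. So if every 3-coloring leaves an $\varepsilon_0$ fraction of the edges monochromatic, then

$$\operatorname{val}(H)\le\sigma:=\frac{14-\varepsilon_0}{42}<\frac13.\qquad∎$$
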